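# Multivariate sensitivity analysis: the sharp minimax variance of unbiased estimators of small first-order and total-effect covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate sensitivity analysis, the effect of a group of input factors is described by its first-order and total-effect covariance matrices. Minimum variance unbiased estimation of these matrices has been studied for U-statistics of a prescribed degree. We minimize over all designs, including sequential ones, that use at most $n$ model runs on average. The inputs are independent and atomless, the outputs lie within distance one of their mean, and their conditional covariance given the group is at most $I/D$, for an integer $D\ge1$. For first-order matrices with trace at most $\lambda$, the smallest worst-case variance of an unbiased estimator, in Frobenius norm, is

$$(1+o(1))\,\frac{\lambda}{n}\Big(6+\kappa_D\log\frac1\lambda\Big),\qquad \kappa_D=\frac{(D/(2e))^{D/2}}{\Gamma(1+D/2)},$$

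as $\lambda\to0$ and $n\lambda\to\infty$, uniformly in $D$ and in the number of outputs. An explicit sequential estimator, tuned with $D$ and $\lambda$, attains this value. Every unbiased quadratic estimator on a non-adaptive design, including the U-statistics of any degree, has worst-case variance at least of order $\sqrt\lambda/n$. For total-effect matrices with trace at most $\lambda$, the minimum is $(4+o(1))\lambda/n$.

**Keywords:** Generalized sensitivity indices, Minimax variance, Multivariate sensitivity analysis, Sequential designs, U-statistics.

## 1. Introduction

Computer models often return many outputs and depend on many uncertain inputs. Multivariate sensitivity analysis [1; 2; 3] attaches two covariance matrices to a group of inputs: the first-order matrix $\Sigma_u$ and the total-effect matrix $\Sigma_u^{tot}$. Their traces and norms give the generalized sensitivity indices (GSIs). The classical first-order GSIs of independent inputs sum to at most one, so most of them are small when the inputs are numerous.

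Lamboni [1, Theorems 2 and 3] estimates both matrices by U-statistics with kernels of degree $(p,q)$, and presents them as minimum variance unbiased estimators for a given degree and sample size. Those statements do not compare designs of equal cost. The conclusion of [1] leaves the choice of the degree open and asks for adaptive strategies.

More is known for one output. Efficiency has been established for pick-freeze pairs [4] and, under regularity conditions, for an i.i.d. sample [5]. Estimators designed for small indices appear in [6; 7]. Sun, Apley and Staum [8] optimize the common inner sample size of an unbiased nested estimator, and further estimators are compared in [9; 10]. To our knowledge, the minimum variance over all designs was not known, even for one output.

We determine it for bounded models and small effects, in the worst case over the classes of Section 2.

- First, we construct an unbiased estimator of $\Sigma_u$ whose degree is chosen sequentially. When the trace is at most a small $\lambda$ and $n\lambda$ is large, its variance is at most $(1+o(1))\lambda(6+\kappa_D\log(1/\lambda))/n$.
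- Second, we prove that, for atomless inputs, no design does better. The bound extends to biased estimators as $n\to\infty$. We also find the sharp constant for $\Sigma_u^{tot}$.
- Third, we show that unbiased quadratic estimators on non-adaptive designs cannot go below the order $\sqrt\lambda/n$. This covers the estimators of [1; 7; 8] with any degree fixed in advance.

Several tools come from other work. Our continuation rule is an instance of the reverse-time martingale method for Bernoulli factories [11; 12], combined with Horvitz–Thompson weights [13]. An independent sample for the mean is used in [10]. Reducing an interleaved experiment to a single stream of observations follows Lee and Valiant [14]. Mixtures of drifts over many scales yield lower bounds, up to constant factors, for other scalar nested expectations in Nguyen [15] and in preprints of Dewasurendra discussed there. The new ingredients are the kernel of Section 3 and the stopping inequality and three-type prior that match its constant in every dimension.

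Section 2 defines the problem and Section 3 gives the estimator. Section 4 states the minimum variances, Section 5 treats kernels of fixed degree, and Section 6 concludes. The longer proofs are in the appendices.

### Notation and preliminary

The model is $f(X)\in\mathbb R^N$, with $X=(X_1,\dots,X_d)$ and mean $\mu$. For a non-empty proper subset $u$ of $\{1,\dots,d\}$, we write $X=(X_u,X_{\sim u})$. The input law is known. We use the following assumptions.

- **A1.** The inputs are independent.
- **A2.** $\mathbb E|f(X)|^4<\infty$.
- **A3.** The laws of $X_u$ and $X_{\sim u}$ have no atoms. This is needed only for lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for either inner product, and $\preceq$ for the Loewner order. Unless stated otherwise, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$. Both may change from line to line.

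## 2. First-order and total-effect covariance matrices

Under A1, the two matrices are

$$\Sigma_u=\mathrm{Cov}\big(\mathbb E[f(X)\mid X_u]\big),\qquad \Sigma_u^{tot}=\mathbb E\,\mathrm{Cov}\big(f(X)\mid X_{\sim u}\big).$$

**Definition 1.** For an integer $1\le D\le N$, let $\mathcal M_D$ be the set of models such that, almost surely,

$$|f(X)-\mu|\le1,\qquad \mathrm{Cov}(f(X)\mid X_u)\preceq I/D .$$

For $0<\lambda<1$, let $\mathcal M_D(\lambda)$ and $\mathcal M_D^{tot}(\lambda)$ be its subsets on which $\mathrm{tr}\,\Sigma_u\le\lambda$ and $\mathrm{tr}\,\Sigma_u^{tot}\le\lambda$, respectively.

When $D=1$, the second condition follows from the first, so $\mathcal M_1$ contains every bounded model after rescaling. A large $D$ means that no output direction carries much residual variance. No smoothness is assumed, and the interactions in $\mathcal M_D(\lambda)$ may be large.

An *estimator* is a randomized procedure that runs $f$ at successive points and returns a matrix. Each point, and the decision to stop, may depend on all previous runs. The procedure must stop almost surely on every bounded model. Its *cost* is its expected number of runs. It is *unbiased* if its mean equals the target for every model satisfying A2.

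**Definition 2.** Let

$$\mathcal R_n(D,\lambda)=\inf_{\widehat\Sigma}\ \sup_{f\in\mathcal M_D(\lambda)}\mathbb E\|\widehat\Sigma-\Sigma_u\|^2,$$

where the infimum is over estimators whose cost is at most $n$ on $\mathcal M_D(\lambda)$. The *minimum variance* $\mathcal V_n(D,\lambda)$ is the same infimum restricted to unbiased estimators. Define $\mathcal V_n^{tot}(D,\lambda)$ likewise for $\Sigma_u^{tot}$ and $\mathcal M_D^{tot}(\lambda)$.

Averaging $k$ independent copies of an unbiased estimator gives $\mathcal R_{kn}\le\mathcal V_n/k$. Hence, for every $n$,

$$n\mathcal V_n\ge\liminf_{n'\to\infty}n'\mathcal R_{n'}.\tag{2.1}$$

The results involve

$$\kappa_D=\mathbb E\Big(\frac{\chi^2_D}{D}-1\Big)^+=\frac{(D/(2e))^{D/2}}{\Gamma(1+D/2)},\qquad S=S(D,\lambda)=6+\kappa_D\log\frac1\lambda .$$

Stirling's formula gives $1/(C\sqrt D)\le\kappa_D\le1/\sqrt D$. Treating bounded and large $D$ separately, we obtain

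$$\sup_{D\ge1}\frac{\log(eD)}{\sqrt D\,S(D,\lambda)}\longrightarrow0\qquad(\lambda\to0).\tag{2.2}$$

## 3. Estimator of the first-order covariance matrix

### 3.1. A kernel of sequential degree

Fix $0<\varepsilon\le1/10$ and $0<\lambda\le\varepsilon^2/8$, and put

$$\varrho=\frac{8\lambda}{\varepsilon^2},\qquad t_1=1+\Big\lceil\frac1{\varepsilon^2\lambda\sqrt D}\Big\rceil .$$

Let $\widehat\mu$ be a preliminary estimate of $\mu$. For one draw of $X_u$ and independent draws $X_{\sim u}^{(k)}$, define

$$Y_k=f(X_u,X_{\sim u}^{(k)})-\widehat\mu,\qquad \widetilde Y_k=\frac{Y_k}{\max(1+\varepsilon,|Y_k|)},$$

$$U_t=\frac1{t(t-1)}\sum_{\substack{k,l\le t\\ k\ne l}}\langle\widetilde Y_k,\widetilde Y_l\rangle,\qquad g_t=\max(U_t,\varrho).$$

Set $g_2^*=1$. For $t\ge3$, let $g_t^*$ be the average of the $t$ values of $g_{t-1}$ obtained by leaving out one of $Y_1,\dots,Y_t$. Since $U_t$ is the average of its leave-one-out versions, convexity gives $0<g_t\le g_t^*\le1$.

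**Algorithm 1** (one value $\xi$ of the kernel).

i) Draw $X_u$ and compute $Y_1$.

ii) For $t=2,\dots,t_1$, compute $Y_t$. Continue with probability $g_t/g_t^*$, and otherwise return $\xi=0$.

iii) Put $B=\max(U_{t_1},\varepsilon\lambda)$ and

$$(\pi,q)=\begin{cases}\big(4(1+1/D)B,\ 1+\lceil1/B\rceil\big)&\text{if }B\le\lambda/\varepsilon^2,\\ \big(B,\ 1+\lceil1/(\varepsilon B)\rceil\big)&\text{otherwise.}\end{cases}$$

In both cases $\pi\le g_{t_1}$. Continue with probability $\pi/g_{t_1}$, and otherwise return $\xi=0$.

iv) Compute $q$ fresh values $Y_1',\dots,Y_q'$ at the same $X_u$, and return

$$\xi=\frac1{\pi\,q(q-1)}\sum_{k\ne l}Y_k'Y_l'^{\,T}.$$

In the analysis, we regard $Y_1,\dots,Y_{t_1}$, and hence $B,\pi,q$, as defined even when the algorithm stops early.

**Lemma 1.** *Given $\widehat\mu$, $X_u$ and the unordered sample $\{Y_1,\dots,Y_t\}$, the probability of passing stage $t$ of step ii) is $g_t$. With $t=t_1$, the conditional probability of reaching step iv) is $\pi$.*

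**Proof.** The case $t=2$ is immediate. Given the unordered sample of size $t$, its last element is uniform among its members. That element is conditionally independent of the earlier decisions. By induction, stage $t-1$ was therefore passed with conditional probability $g_t^*$. Multiplying by $g_t/g_t^*$ proves the first claim, and the second follows. □

### 3.2. The estimator and its properties

For a budget $n$, let $\widehat\mu,\widehat\mu',\widehat\mu''$ be three independent means of $n_0=\lceil\varepsilon n\rceil$ i.i.d. runs each. Run Algorithm 1 independently $m=\lceil n/S\rceil$ times with the same $\widehat\mu$, and set

$$\widehat\Sigma_u=\frac1m\sum_{i=1}^m\xi_i-\mathrm{sym}\big[(\widehat\mu'-\widehat\mu)(\widehat\mu''-\widehat\mu)^T\big],\tag{3.1}$$

where $\mathrm{sym}$ denotes the symmetric part.

**Theorem 1.** *Assume A1.*

*i) For every model satisfying A2 and every fixed admissible tuning $(\varepsilon,D,\lambda)$, the estimator $\widehat\Sigma_u$ is unbiased and has mean square error $O(1/n)$. In particular, it is consistent.*

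*ii) There is $\lambda_\varepsilon>0$, depending only on $\varepsilon$, such that if $\lambda\le\lambda_\varepsilon$, $n\ge1/(\varepsilon^3\lambda)$ and $f\in\mathcal M_D(\lambda)$, then the cost is at most $(1+C\varepsilon)n$ and*

$$\mathbb E\|\widehat\Sigma_u-\Sigma_u\|^2\le(1+C\varepsilon)\frac{\lambda S}{n}.$$

**Proof.** See Appendix A. □

Thus unbiasedness and consistency hold under the moment assumption of [1], even when the tuning is wrong.

### 3.3. Generalized sensitivity indices

The first-order GSIs of [1] have the form $\phi(\Sigma_u)/\mathrm{tr}\,\mathrm{Cov}(f(X))$. Here $\phi$ is the trace, the spectral norm, or the entrywise $l_p$ norm ($p\ge1$) divided by $N$.

**Corollary 1.** *Under the conditions of Theorem 1 ii), each of these numerators satisfies*

$$\mathbb E\big(\phi(\widehat\Sigma_u)-\phi(\Sigma_u)\big)^2\le(1+C\varepsilon)\lambda S/n.$$

**Proof.** See Appendix A. □

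## 4. Minimum variance over all designs

### 4.1. The first-order covariance matrix

**Theorem 2.** *Assume A1 and A3. For every $\delta>0$, there are $\lambda_0>0$ and $K_0$, depending only on $\delta$, such that the following holds for all $1\le D\le N$ and $\lambda\le\lambda_0$.*

*i) Over all estimators, biased or not,*

$$\liminf_{n\to\infty}n\mathcal R_n(D,\lambda)\ge(1-\delta)\lambda S.$$

*ii) For all $n\ge K_0/\lambda$,*

$$1-\delta\ \le\ \frac{n\,\mathcal V_n(D,\lambda)}{\lambda\big(6+\kappa_D\log(1/\lambda)\big)}\ \le\ 1+\delta .$$

*The lower bound in ii) holds for every $n$.*

**Proof.** Point i) is proved in Appendices B–D. With (2.1), it gives the lower bound in ii). For the upper bound, apply Theorem 1 with a small $\varepsilon$ and the budget $n/(1+C\varepsilon)$. □

The factor $S=2+\kappa_D\log(1/\lambda)+4$ has three sources.

- Two runs at each sampled $X_u$ are needed to find rare, large effects.
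- The logarithmic term is the cost of searching the intermediate effect sizes.
- The term $4=\min_{q>0}q(\lambda+1/q)^2/\lambda$ comes from a weak effect present at all values of $X_u$.

**Remark 1.** For a scalar model with $|f-\mu|\le1$, the minimum variance for the numerator of a small Sobol' index is asymptotic to

$$\sqrt{\frac2{\pi e}}\;\frac{\lambda\log(1/\lambda)}{n}.$$

For large $D$, we have $\kappa_D\sim1/\sqrt{\pi D}$. The logarithm therefore disappears when $D\gg\log^2(1/\lambda)$, and the minimum variance is then asymptotic to $6\lambda/n$.

### 4.2. The total-effect covariance matrix

Let $\Delta=f(X_u,X_{\sim u})-f(X_u',X_{\sim u})$, with $X_u'$ an independent copy of $X_u$. The kernel $\Delta\Delta^T/2$ is the matrix form of Jansen's estimator [16], and is the kernel of degree $(2,1)$ in [1]. It is asymptotically optimal over all designs.

**Theorem 3.** *Assume A1 and A3. For $1\le D\le N$, $0<\lambda<1$ and even $n$,*

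$$4\lambda(1-\lambda)\le n\,\mathcal V_n^{tot}(D,\lambda)\le4\lambda .$$

*The average of $n/2$ independent copies of $\Delta\Delta^T/2$ satisfies the upper bound.*

**Proof.** See Appendix E. □

## 5. Comparison with kernels of fixed degree

Call an estimator *quadratic* if it has the form $\sum_{k,l}W_{kl}f(P_k)f(P_l)^T$, where the joint law of the points $P_k$ and the real weights $W_{kl}$ does not depend on $f$. The first-order estimator of [1] is quadratic for every $(p,q)$.

**Theorem 4.** *Assume A1 and A3, and let $1\le D\le N$ and $0<\lambda<1$. Every unbiased quadratic estimator of $\Sigma_u$ with cost at most $n$ satisfies*

$$\sup_{f\in\mathcal M_D(\lambda)}\mathbb E\|\widehat\Sigma-\Sigma_u\|^2\ge\frac{\sqrt{\lambda(1-\lambda)}}{2n}.$$

**Proof.** See Appendix F. □

In the regime of Theorem 1 ii), the worst-case variance of (3.1) is therefore at most $C\sqrt\lambda\,S$ times that of any such estimator of equal cost. This ratio tends to zero with $\lambda$, even if $(p,q)$ is chosen with knowledge of $D$, $\lambda$ and $n$.

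## 6. Conclusion

For bounded models with small effects, we have found the sharp worst-case variance of unbiased estimators of both covariance matrices. The degree $(2,1)$ suffices for the total effect. For the first-order effect, every fixed degree loses an unbounded factor, and the sequential kernel attains the optimum.

The optimality is minimax, so particular models, such as smooth ones, may admit better estimators. The budget is an expected number of runs for one group $u$. The variance guarantee needs a known output bound and valid values of $D$ and $\lambda$. We have not optimized the thresholds in Theorems 1 and 2, and we make no claim about performance at moderate $\lambda$.

## Appendix A. Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $W_1,\dots,W_t$ be i.i.d. centred vectors with $|W_k|\le2$ and covariance $G$, where $\mathrm{tr}\,G\le1$ and $G\preceq I/D$. Then $Q_t=t^{-1}\sum_{k\ne l}\langle W_k,W_l\rangle$ satisfies*

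$$\mathbb EQ_t^+\le\kappa_D+C\min(D^{-1/2},t^{-1/6}).$$

**Proof.** We have $\mathbb EQ_t^2\le2\|G\|^2\le2/D$, so only the bound with $t^{-1/6}$ needs proof.

Replace the $W_k$, one at a time, by Gaussian vectors with the same mean and covariance. The statistic is affine in $W_k$. Its linear part is $2t^{-1}\langle W_k,\sum_{l\ne k}W_l\rangle$, whose third absolute moment is at most $Ct^{-3/2}$. Approximate $x^+$ within $\eta$ by a function with third derivative bounded by $C\eta^{-2}$. By Taylor's formula, the $t$ replacements change $\mathbb EQ_t^+$ by at most $2\eta+C\eta^{-2}t^{-1/2}$. Take $\eta=t^{-1/6}$.

For Gaussian vectors, write $Q_t=|t^{-1/2}\sum W_k|^2-t^{-1}\sum|W_k|^2$. Then

$$\mathbb EQ_t^+\le\mathbb E\Big(\sum_j\gamma_j(Z_j^2-1)\Big)^++\sqrt{2/t},$$

where the $\gamma_j$ are the eigenvalues of $G$ and the $Z_j$ are independent standard normal variables. The first term is convex on the polytope $\{0\le\gamma_j\le1/D,\ \sum\gamma_j\le1\}$. At a vertex it equals $\mathbb E(\chi_k^2-k)^+/D$ for some $k\le D$. By Jensen's inequality this increases with $k$, so it is at most $\kappa_D$. □

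**Point i).** Put $e=\mu-\widehat\mu$. By Lemma 1 and $\pi\ge\varepsilon\lambda$,

$$\mathbb E\|\xi\|^2\le\frac{\mathbb E|Y_1|^4}{\varepsilon\lambda},\qquad \mathbb E[\xi\mid\widehat\mu]=\Sigma_u+ee^T.\tag{A.1}$$

The correction in (3.1) has conditional mean $ee^T$, which proves unbiasedness. Conditional independence given $\widehat\mu$ yields

$$\mathbb E\|\widehat\Sigma_u-\Sigma_u\|^2\le\frac{\mathbb E\|\xi\|^2}m+\mathbb E|\widehat\mu'-\widehat\mu|^4\le\frac{\mathbb E\|\xi\|^2}m+\frac{C\,\mathbb E|f-\mu|^4}{n_0^2}.\tag{A.2}$$

Since $\mathbb E|Y_1|^4\le16\,\mathbb E|f-\mu|^4$, this is $O(1/n)$.

**Point ii): the preliminary mean.** We have $\mathbb E|e|^2\le1/n_0\le\varepsilon^2\lambda$. A mean of $n_0$ independent centred vectors of norm at most one exceeds $\varepsilon$ in norm with probability at most $2\exp(-n_0\varepsilon^2/2)$ [17]. Thus $\mathbb P(|e|>\varepsilon)\le2\exp(-1/(2\lambda))$.

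Given any $\widehat\mu$, the kernel has second moment at most $16/(\varepsilon\lambda)$ and cost at most $t_1+C/\varepsilon$. For small $\lambda$, the event $|e|>\varepsilon$ therefore contributes at most $\varepsilon\lambda$ to the second moment and at most $\varepsilon$ to the cost.

Write $\overline{\mathbb E}$ for expectation restricted to $\{|e|\le\varepsilon\}$. On this event, $\widetilde Y_k=Y_k/(1+\varepsilon)$. Let $a$ and $G$ be the mean and covariance of $\widetilde Y_k$ given $(\widehat\mu,X_u)$, and let $b=|a|^2$. Then

$$\mathrm{tr}\,G\le1,\qquad G\preceq I/D,\qquad \overline{\mathbb E}b\le(1+\varepsilon^2)\lambda .$$

Conditionally, $U=U_{t_1}$ has mean $b$ and variance

$$\frac{4a^TGa}{t_1}+\frac{2\|G\|^2}{t_1(t_1-1)}\le4\varepsilon^2\lambda b+2\varepsilon^4\lambda^2 .$$

Also $|B-b|\le|U-b|+\varepsilon\lambda$ and $(B-b)^2/B\le(U-b)^2/(\varepsilon\lambda)+\varepsilon\lambda$. Hence

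$$\overline{\mathbb E}|B-b|+\overline{\mathbb E}\frac{(B-b)^2}{B}\le C\varepsilon\lambda.\tag{A.3}$$

**Second moment.** Let $M_q$ be the average of $\widetilde Y_k\widetilde Y_l^T$ over $k\ne l$ in a fresh sample of size $q$. Its orthogonal decomposition gives the conditional identity

$$\mathbb E\|M_q\|^2=b^2+\frac{2(b\,\mathrm{tr}\,G+a^TGa)}q+\frac{(\mathrm{tr}\,G)^2+\|G\|^2}{q(q-1)}.\tag{A.4}$$

In the first case of step iii), the ratio of (A.4) to $\pi$ is at most

$$\frac{(b+B)^2}{4B}=b+\frac{(B-b)^2}{4B}.$$

In the second case, it is at most

$$\frac{b^2}B+4\varepsilon b+2\varepsilon^2B=b+(b-B)+\frac{(B-b)^2}B+4\varepsilon b+2\varepsilon^2B.$$

Lemma 1 and (A.3), with the scale factor $(1+\varepsilon)^4$, give $\mathbb E\|\xi\|^2\le(1+C\varepsilon)\lambda$. Since $n_0^{-2}\le\varepsilon\lambda/n$, the variance bound follows from (A.2).

**Cost.** By Lemma 1, the contribution of $\{|e|\le\varepsilon\}$ to the cost of one kernel is at most

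$$2+\sum_{t=2}^{t_1-1}\overline{\mathbb E}g_t+\overline{\mathbb E}[\pi q].$$

In the first case of step iii), $\pi q\le4+4/D+16\lambda/\varepsilon^2$. In the second, $\pi q\le1/\varepsilon+2$, and this case has probability at most $\varepsilon^2\overline{\mathbb E}B/\lambda\le C\varepsilon^2$. So $\overline{\mathbb E}[\pi q]\le4+4/D+C\varepsilon$ for small $\lambda$.

With $W_k=\widetilde Y_k-a$, we have

$$U_t=b+\frac2t\sum_{k\le t}\langle a,W_k\rangle+\frac{Q_t}{t-1}.$$

Lemma 2 therefore gives

$$\overline{\mathbb E}g_t\le\varrho+2\lambda+\sqrt{\frac{2\lambda}{Dt}}+\frac{\kappa_D+C\min(D^{-1/2},t^{-1/6})}{t-1}.$$

The sum has at most $1/(\varepsilon^2\lambda\sqrt D)$ terms. It is thus at most $\kappa_D\log(1/\lambda)+C_\varepsilon\log(eD)/\sqrt D$. By (2.2), one kernel costs at most $(1+C\varepsilon)S$ when $\lambda\le\lambda_\varepsilon$. Since $S\le\varepsilon n$, the total cost is at most $(1+C\varepsilon)mS+3n_0\le(1+C\varepsilon)n$. □

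**Corollary 1.** The spectral norm and the scaled $l_p$ norms are bounded by the Frobenius norm, which settles those cases. For the trace,

$$\mathbb E(\mathrm{tr}\,M_q)^2=b^2+\frac{4a^TGa}q+\frac{2\|G\|^2}{q(q-1)},$$

which does not exceed (A.4). The bounds (A.1) and (A.2) also hold with the squared trace in place of the squared norm, so the same proof applies. □

## Appendix B. Reduction of the lower bound to one row

A *row* consists of a latent variable and, conditionally on it, i.i.d. unit vectors $Y_1,Y_2,\dots$ in $\mathbb R^D$ with mean $a$ and covariance at most $I/D$. A *sampling rule* is a bounded stopping time $T\ge0$ for $\mathcal F_k=\mathcal G\vee\sigma(Y_1,\dots,Y_k)$, where $\mathcal G$ is independent of the row.

**Lemma 3.** *Assume A1 and A3. Consider a row with $\mathbb Ea=0$ and $\mathbb E|a|^2\le\lambda$. Let $h$ be a centred, square-integrable, symmetric matrix determined by the latent variable. Suppose that every sampling rule satisfies*

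$$\mathbb E\big\|\mathbb E[h\mid\mathcal F_T]\big\|^2\le\iota\,\mathbb ET.$$

*Then $\liminf_n n\mathcal R_n(D,\lambda)\ge(\mathbb E\langle h,aa^T\rangle)^2/\iota$.*

**Proof.** Any centred function $h'$ of the latent variable satisfies $\mathbb E\|\mathbb E[h'\mid\mathcal F_T]\|^2\le\mathbb E\|h'\|^2\,\mathbb P(T\ge1)$. By approximation in $L^2$, we may thus assume that $h$ is bounded.

Fix $0<\eta<1$. Let $\gamma$ range over a ball of symmetric matrices, centred at zero, on which $|\langle\gamma,h\rangle|\le\eta/4$. Let $\mathbb P_\gamma$ tilt the latent law by $1+\langle\gamma,h\rangle$.

*Random models.* By A3, partition the ranges of $X_u$ and $X_{\sim u}$ into $K$ sets of equal probability each. Draw $K$ independent rows under $\mathbb P_\gamma$. On cell $(i,j)$, let $f$ equal $1-\eta$ times the $j$th vector of row $i$, padded with zeros.

Hoeffding's inequality and the slack $1-\eta$ show that $f\in\mathcal M_D(\lambda)$ outside an event of probability $O(Ke^{-cK})$, with $c>0$ independent of $K$ and $\gamma$. Moreover, uniformly in $\gamma$, the leading $D\times D$ block of $\Sigma_u(f)$ converges in $L^2$ to

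$$\Psi(\gamma)=(1-\eta)^2\,\mathrm{Cov}_\gamma(a).$$

Take an estimator with cost at most $n$ and risk at most $R$ on the class. Project the symmetric part of its leading block onto the unit Frobenius ball, which does not increase the error. As $K\to\infty$,

$$\mathbb E_\gamma\|\widehat\Sigma-\Psi(\gamma)\|^2\le R+o(1).$$

Let $T_i$ be the number of distinct cells visited in row $i$. Since $\sum T_i\le K^2$, we also have $\sum_i\mathbb E_\gamma T_i\le n+o(1)$.

*Information.* By exchangeability, the values of each row can be listed in the order in which they are revealed. The likelihood ratio of the observations, relative to $\gamma=0$, is $\prod_i(1+\langle\gamma,\widehat h_i\rangle)$. Here $\widehat h_i$ is the untilted posterior mean of $h$ given the values seen in row $i$. The score is

$$\ell_\gamma=\sum_i\frac{\widehat h_i}{1+\langle\gamma,\widehat h_i\rangle}.$$

Its $i$th term is the $\mathbb P_\gamma$-posterior mean of $h_i/(1+\langle\gamma,h_i\rangle)$. Along the experiment, these terms are bounded martingales started at zero. At each step only the term of the predictably chosen row moves, so they are orthogonal.

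Each $T_i$ is a sampling rule, with $\mathcal G$ generated by the other rows and the randomization of the estimator. Remove the tilt from row $i$, apply the hypothesis, and restore the tilt. This gives

$$\mathbb E_\gamma\|\ell_\gamma\|^2\le(1-\eta)^{-2}\iota\,(n+o(1)).$$

*Conclusion.* We use the van Trees argument [18]. Let $\varpi$ be a smooth density, compactly supported in the ball, with finite Fisher information $J_\varpi$. Integration by parts gives

$$\int\mathbb E_\gamma\big\langle\widehat\Sigma-\Psi(\gamma),\ \ell_\gamma+\nabla\log\varpi\big\rangle\,\varpi\,d\gamma=\int\mathrm{div}\Psi\ \varpi\,d\gamma .$$

Apply the Cauchy–Schwarz inequality and let $K\to\infty$:

$$R\,\big((1-\eta)^{-2}\iota n+J_\varpi\big)\ge\Big(\int\mathrm{div}\Psi\ \varpi\,d\gamma\Big)^2.\tag{B.1}$$

Since $\mathbb Ea=0$, we have $\mathrm{div}\Psi(0)=(1-\eta)^2\mathbb E\langle h,aa^T\rangle$. Let $n\to\infty$, then shrink the support of $\varpi$ to zero, and finally let $\eta\to0$. □

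## Appendix C. A stopping inequality

For a standard Brownian motion $W$ in $\mathbb R^D$, let

$$\Lambda_b(v)=(1+bv)^{-D/2}\exp\frac{b|W_v|^2}{2(1+bv)} .$$

This is the likelihood ratio of a drift drawn from $\mathcal N(0,bI)$.

**Lemma 4.** *For every $\varepsilon>0$ there is $A_0\ge e$, independent of $D$, such that*

$$\kappa_D\int_0^\infty\mathbb E\big[\Lambda_b(V);\ \Lambda_b(V)>A_0\big]\frac{db}{b^2}\le(1+\varepsilon)\,\mathbb EV$$

*for every bounded stopping time $V$ of a filtration in which $W$ is a Brownian motion.*

**Proof.** Put $\mathcal I(r)=\frac{r-D}2-\frac D2\log\frac rD$, so that $\mathcal I'(r)=(r-D)/(2r)$. The $\chi^2_D$ density is $\kappa_DD\,e^{-\mathcal I(r)}/(2r)$. Its mean is $D$, so $\int_0^\infty e^{-\mathcal I}=2/\kappa_D$.

*A potential.* Let $\Phi=0$ on $[0,D]$, and let

$$\Phi(r)=(r-D)\int_D^r\frac{e^{\mathcal I(s)}-1}{(s-D)^2}\,ds\qquad(r>D).$$

This function is non-negative and has a locally Lipschitz derivative. For $r>D$, differentiation gives

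$$\Phi''=\frac{e^{\mathcal I}}{2r},\qquad 2r\Phi''+(D-r)\Phi'+\Phi=1 .$$

By Itô's formula, $F_v=v\Phi(|W_v|^2/v)$ has drift $\mathbf 1\{|W_v|^2>Dv\}$ for $v>0$.

For fixed $D$, we have $\Phi(r)=O(e^{\mathcal I(r)}/r)$ at infinity, so $\mathbb E\Phi(\chi_D^2)<\infty$. Localization and Fatou's lemma give $\mathbb E[F_V;V>v_0]\le v_0\,\mathbb E\Phi(\chi^2_D)+\mathbb EV$. Letting $v_0\to0$,

$$\mathbb E[F_V;\,V>0]\le\mathbb EV.\tag{C.1}$$

*A pointwise comparison.* Fix $v>0$, and put

$$r=\frac{|W_v|^2}v,\qquad z=\frac{r-D}{\sqrt D},\qquad s=\frac{bv}{1+bv},\qquad \rho=r(1-s).$$

Then $\Lambda_b=e^{\mathcal I(r)-\mathcal I(\rho)}$ and $|db|/b^2=vr\,|d\rho|/(r-\rho)^2$. Moreover,

$$\log\Lambda_b\le\frac{s(r-D)}2-\frac{Ds^2}4 .$$

So $\Lambda_b>A_0$ forces $z\ge2\sqrt{\log A_0}$ and $r-\rho\ge r/(r-D)$.

Write $\Theta=2re^{\mathcal I(r)}/(r-D)^2$, and split the integral at $\rho=D+\delta(r-D)$, where $0<\delta<1$. Below the split, use $\int e^{-\mathcal I}=2/\kappa_D$. Above it, use the monotonicity of $\mathcal I$ and $\kappa_D(r-D)^3/r\le z^3$. We obtain

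$$\kappa_D\int_0^\infty\Lambda_b\mathbf 1\{\Lambda_b>A_0\}\frac{db}{b^2}\le v\Theta\Big[(1-\delta)^{-2}+z^3e^{-\mathcal I(D+\delta z\sqrt D)}\Big].\tag{C.2}$$

Since $\mathcal I'$ is increasing, $\int_D^re^{\mathcal I}\ge(e^{\mathcal I(r)}-1)/\mathcal I'(r)$. Therefore

$$\Phi(r)\ge\frac1{r-D}\int_D^r(e^{\mathcal I}-1)\ge\Theta\big[1-(1+z^2)e^{-\mathcal I(r)}\big].\tag{C.3}$$

Finally, $\mathcal I(D+z\sqrt D)\ge(z-\log(1+z))/2$ for all $D$ and $z\ge0$. Choose $\delta$ small and then $A_0$ large, both depending only on $\varepsilon$. By (C.3), the left side of (C.2) is then at most $(1+\varepsilon)F_v$. It vanishes at $v=0$, so (C.1) completes the proof. □

## Appendix D. Proof of Theorem 2 i)

Fix a small $\varepsilon>0$. Take $A_0$ from Lemma 4 and put $A=A_0/\varepsilon$. Below, $L\ge2/\varepsilon$ is chosen large and then $\lambda$ small, both in terms of $\varepsilon$ only. Set

$$\omega=\frac\lambda S,\qquad\beta=\frac1{4\omega},\qquad b_0=LD\lambda,\qquad b_1=\frac{\varepsilon^6}{D^4},$$

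$$\nu(db)=\omega\kappa_D\,\mathbf 1\{b_0\le b\le b_1\}\frac{db}{b^2}.$$

The measure $\nu$ is zero if $b_0\ge b_1$. Its mass $|\nu|$ is at most $1/L$, so $w:=2\omega+|\nu|\le\varepsilon$.

### D.1. The row

Let $Z$ be a Brownian motion in $\mathbb R^D$ with drift $\alpha$, started at zero. Put $\tau_0=0$, and let $\tau_k$ be the first time after $\tau_{k-1}$ at which $Z$ is at distance $\sqrt D$ from $Z_{\tau_{k-1}}$. The vectors $Y_k=(Z_{\tau_k}-Z_{\tau_{k-1}})/\sqrt D$ are i.i.d. unit vectors.

When $\alpha=0$, orthogonal invariance makes $Y_1$ and $\tau_1$ independent. The mean exit time from a point $x$ is $1-|x|^2/D$, so $\mathbb E\tau_1=1$ and $\mathbb E\tau_1^2\le2$.

The Girsanov density $\exp(\sqrt D\langle\alpha,Y_1\rangle-|\alpha|^2\tau_1/2)$ factorizes. Hence, under any drift, the independence persists and $\tau_1$ is stochastically smaller. In particular, $m_\alpha:=\mathbb E\tau_1\le1$. Wald's identities give

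$$a=\frac{m_\alpha\alpha}{\sqrt D},\qquad D\,\mathrm{Cov}(Y_1)+\mathrm{Var}(\tau_1)\alpha\alpha^T=m_\alpha I .$$

Thus $\mathrm{Cov}(Y_1)\preceq I/D$. Taking traces gives $m_\alpha\ge1-|a|^2$, and so

$$1-2|\alpha|^2/D\le m_\alpha^2\le1.\tag{D.1}$$

Let $\zeta\sim\mathcal N(0,I/\beta)$ and $c=(1+5/\sqrt D)^{-1}$. The row has one of three types.

- **Type I**, with probability $2\omega$. All $Y_k$ equal one uniform unit vector $s$, and $h=ss^T$.
- **Type II**, with a scale $b$ drawn from the sub-probability measure $\nu$. The drift is $\alpha=\theta+\zeta$, with $\theta\sim\mathcal N(0,bI)$ independent of $\zeta$. We put $h=e_\theta:=\theta\theta^T/|\theta|^2$.
- **Type III**, with probability $1-w$. The drift is $\alpha=\zeta$. We put $h=cH-\frac w{1-w}\frac ID$, where $H=(\beta\alpha\alpha^T-I)/D$.

By symmetry, $\mathbb Ea=0$ and $\mathbb Eh=0$. With $\ell=\log^+(b_1/b_0)$, we have

$$\log\frac1\lambda-C_\varepsilon\log(eD)\le\ell\le\log\frac1\lambda,\qquad \mathbb E|a|^2\le\omega(2+4+\kappa_D\ell)\le\lambda .$$

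Write $\mathbb P_{\mathrm I}$, $\mathbb P_b$ and $\mathbb P_0$ for the conditional laws of type I, of type II at scale $b$, and of type III. By (D.1) and Gaussian moments,

$$\mathbb E_{\mathrm I}\langle h,aa^T\rangle=1,\qquad\mathbb E_b\langle h,aa^T\rangle\ge b-24b^2,\qquad\mathbb E_0\langle H,aa^T\rangle\ge4\omega-C\omega^2.$$

The second bound uses $4\omega\le b$. Summing over the types and using (2.2),

$$\mathbb E\langle h,aa^T\rangle\ge\omega\Big[(1-C\varepsilon)S-C_\varepsilon\frac{\log(eD)}{\sqrt D}\Big]\ge(1-C\varepsilon)\lambda.\tag{D.2}$$

We shall prove that every sampling rule satisfies

$$\mathbb E\big\|\mathbb E[h\mid\mathcal F_T]\big\|^2\le(1+C\varepsilon)\,\omega\,\mathbb ET.\tag{D.3}$$

Lemma 3 then gives the lower bound $(1-C\varepsilon)\lambda^2/\omega=(1-C\varepsilon)\lambda S$, as required.

### D.2. A change of time

For types II and III, put

$$v(t)=\frac{\beta t}{\beta+t},\qquad W_{v(t)}=\frac{\beta Z_t}{\beta+t}.$$

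Computing means and covariances shows that, given $\theta$ and with $\zeta$ integrated out, $W$ is a Brownian motion with drift $\theta$ on $[0,\beta]$. Type III corresponds to $\theta=0$. Also $W_\beta=\beta\alpha$. We use the filtration of $W$ enlarged by $\mathcal G$, and under $\mathbb P_0$ we extend $W$ beyond $\beta$ by independent increments.

Define

$$V=v(\tau_T),\qquad V_0=v(\tau_{T\wedge2}),\qquad J=\tau_T-\tau_{T\wedge2},\qquad \bar t=\mathbb E_0T,$$

and write $\|\cdot\|_0$ for the $L^2(\mathbb P_0)$ norm. The function $v$ is 1-Lipschitz, and each exit time has conditional mean at most one. Hence

$$V-V_0\le J,\quad\mathbb E_0V\le\bar t,\quad\mathbb E_0J\le\mathbb E_0(T-2)^+,\quad\|\tau_{T\wedge2}\|_0\le C\sqrt{\bar t}.\tag{D.4}$$

Let $\Xi=\mathbb E[h\mid\mathcal F_T]$, which vanishes on $\{T=0\}$. Split $x^2:=\mathbb E\|\Xi\|^2$ into the contributions $x_{\mathrm I}^2+x_{\mathrm{II}}^2+x_{\mathrm{III}}^2$ of the three types. In particular, $\|\Xi\|_0\le2x$. We also have $x^2=\mathbb E\langle\Xi,h\rangle=Q_{\mathrm I}+Q_{\mathrm{II}}+Q_{\mathrm{III}}$, where

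$$Q_{\mathrm I}=2\omega\big(\mathbb E_{\mathrm I}\langle\Xi,ss^T\rangle-\mathbb E_0\langle\Xi,I/D\rangle\big),$$

$$Q_{\mathrm{II}}=\int\big(\mathbb E_b\langle\Xi,e_\theta\rangle-\mathbb E_0\langle\Xi,I/D\rangle\big)\nu(db),\qquad Q_{\mathrm{III}}=(1-w)\,c\,\mathbb E_0\langle\Xi,H\rangle .$$

### D.3. Types I and III

The first vector $Y_1$ is uniform under both $\mathbb P_{\mathrm I}$ and $\mathbb P_0$. These laws therefore give the same probability to $\{T\ge2\}$ and the same mean to $\|\Xi\|\mathbf 1\{T=1\}$. The Cauchy–Schwarz inequality yields

$$Q_{\mathrm I}\le x_{\mathrm I}\sqrt{2\omega\,\mathbb P_0(T\ge2)}+Cx\,\omega\sqrt{\bar t}.\tag{D.5}$$

Under $\mathbb P_0$, the conditional mean of $H$ at time $V$ is $(W_VW_V^T-VI)/(\beta D)$. With $M_v=|W_v|^2-Dv$, we have $\|W_vW_v^T-vI\|\le|M_v|+Dv$. Furthermore,

$$\mathbb E_0M_V^2=4\,\mathbb E_0\int_0^V|W_v|^2dv=4\,\mathbb E_0[VM_V]+2D\,\mathbb E_0V^2,$$

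so $\|M_V\|_0\le5\sqrt D\,\|V\|_0$. By the choice of $c$, it follows that $Q_{\mathrm{III}}\le x_{\mathrm{III}}\|V\|_0/\beta$.

Put $\psi(t)=4\beta t^2/(\beta+t)^2$. Then $V\le v(J)+\tau_{T\wedge2}$ and $v(J)^2/\beta^2=\omega\psi(J)$. Thus

$$Q_{\mathrm{III}}\le x_{\mathrm{III}}\sqrt{\omega\,\mathbb E_0\psi(J)}+Cx\,\omega\sqrt{\bar t}.\tag{D.6}$$

### D.4. Type II

Let $L_\theta(v)=\exp(\langle\theta,W_v\rangle-|\theta|^2v/2)$, and let $\Gamma_b(v)$ be the average of $e_\theta L_\theta(v)$ over $\theta\sim\mathcal N(0,bI)$. This is a $\mathbb P_0$-martingale with $\Gamma_b(0)=I/D$ and trace $\Lambda_b$. Let $\sigma_b$ be the first time at which $\Lambda_b=A$.

*Before $\sigma_b$.* With $y=1/(1+bv)$, the posterior law of $\theta$ is $\mathcal N(byW_v,\,byI)$. By the Cauchy–Schwarz inequality, the total quadratic variation of $\Gamma_b$ grows at a rate of at most $\Lambda_b^2$ times the posterior mean of $|\theta|^2$. Before $\sigma_b$, that mean is

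$$by\big(by|W_v|^2+D\big)=by\big(2\log\Lambda_b+D\log(1/y)+D\big)\le b(2\log A+D).$$

Therefore

$$\|\Gamma_b(V\wedge\sigma_b)-I/D\|_0^2\le A^2b(2\log A+D)\,\bar t.$$

The same bound holds for $\Gamma_b(V)\mathbf 1\{\sigma_b>V\}-I/D$, because $\|\Gamma_b(\sigma_b)-I/D\|\ge(A-1)/\sqrt D\ge\|I/D\|$.

The integrand of $Q_{\mathrm{II}}$ equals

$$\mathbb E_b\big[\langle\Xi,e_\theta\rangle;\ \sigma_b\le V\big]+\mathbb E_0\big\langle\Xi,\ \Gamma_b(V)\mathbf 1\{\sigma_b>V\}-I/D\big\rangle .$$

Since $\int\sqrt{Db}\,\nu(db)\le2\sqrt{\omega/L}$, a large enough $L$ gives

$$Q_{\mathrm{II}}\le x_{\mathrm{II}}\Big(\int\mathbb P_b(\sigma_b\le V)\,\nu(db)\Big)^{1/2}+\varepsilon x\sqrt{\omega\bar t}.\tag{D.7}$$

*The probability of reaching $\sigma_b$.* We claim that

$$\int\mathbb P_b(\sigma_b\le V)\,\nu(db)\le(1+C\varepsilon)\,\omega\,\mathbb E_0\min(J,\varepsilon^2\beta)+C\varepsilon\omega\bar t.\tag{D.8}$$

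Let $V_1=\min(V,V_0+\varepsilon^2\beta)$. Changing measure at time $V_1$ gives

$$\mathbb P_b(V_1<\sigma_b\le V)\le A\,\mathbb P_0(J>\varepsilon^2\beta)\le4A\omega\bar t/\varepsilon^2 .$$

Since $|\nu|\le1/L$, the integral of this bound is at most $\varepsilon\omega\bar t$ for large $L$.

It remains to treat $\mathcal E_b=\{\sigma_b\le V_1\}$. This event is contained in $\{T\ge1\}$ and satisfies $\mathbb P_0(\mathcal E_b)=\mathbb P_b(\mathcal E_b)/A$. Let $\Lambda_b'$ be the likelihood ratio of Appendix C for the restarted motion $W_{V_0+\cdot}-W_{V_0}$, at time $V_1-V_0$.

We have $|W_{V_0}|\le2\sqrt D$, so $L_\theta(V_0)\le e^{2\varepsilon}$ whenever $|\theta|\le\varepsilon/\sqrt D$. By Markov's inequality for $|\theta|^4$, the other values of $\theta$ have probability at most $3b^2D^4/\varepsilon^4$. Since $\{T\ge1\}$ is independent of $\theta$,

$$\mathbb P_b(\mathcal E_b)\le e^{2\varepsilon}\,\mathbb E_0[\Lambda_b';\mathcal E_b]+3b^2D^4\varepsilon^{-4}\,\bar t .$$

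Also, since $A_0/A=\varepsilon$,

$$\mathbb E_0[\Lambda_b';\mathcal E_b]\le\varepsilon\,\mathbb P_b(\mathcal E_b)+\mathbb E_0[\Lambda_b';\Lambda_b'>A_0].$$

Absorb the term in $\mathbb P_b(\mathcal E_b)$ on the left and integrate against $\nu$. The term in $b^2$ contributes at most $C\varepsilon^2\omega\bar t$, by the choice of $b_1$. Lemma 4 bounds the remaining term by $(1+C\varepsilon)\,\omega\,\mathbb E_0(V_1-V_0)$. With (D.4), this proves (D.8).

### D.5. Combining the three types

For every $t\ge0$,

$$\psi(t)+\min(t,\varepsilon^2\beta)\le(1+4\varepsilon)t.$$

Indeed, $\psi(t)\le4\varepsilon t$ when $t\le\varepsilon\beta$. Otherwise, $\psi(t)\le t$ and $\varepsilon^2\beta\le\varepsilon t$.

Add (D.5)–(D.7), insert (D.8), and apply the Cauchy–Schwarz inequality to the three main terms. For $\sqrt\omega\le\varepsilon$, this gives

$$x^2\le x\sqrt\omega\,\Big[2\mathbb P_0(T\ge2)+(1+C\varepsilon)\mathbb E_0J+C\varepsilon\bar t\Big]^{1/2}+C\varepsilon x\sqrt{\omega\bar t}.$$

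By (D.4), $2\mathbb P_0(T\ge2)+\mathbb E_0J\le\bar t$. Finally, $\bar t\le\mathbb ET/(1-w)$. This proves (D.3), and with it Theorem 2 i). □

## Appendix E. Proof of Theorem 3

We have $\mathbb E[\Delta\Delta^T]/2=\Sigma_u^{tot}$. On the class, $|\Delta|\le2$, so

$$\mathbb E\|\Delta\Delta^T/2\|^2\le\mathbb E|\Delta|^2\le2\lambda .$$

Averaging $n/2$ copies gives the upper bound.

For the lower bound, take $p<1/2$ with $4p(1-p)=\lambda$, and let $p_1,\dots,p_D$ vary near $p$. Use the grid of Appendix B, with $K$ a multiple of $2D$. Divide its columns into $2D$ equal groups, labelled by the signed basis vectors $\pm e_k$. On a cell with label $\pm e_k$, let $f$ be $1-\eta$ times the label, with the sign reversed independently with probability $p_k$.

Then $\mathbb E[ff^T\mid X_u]\preceq I/D$. As $K\to\infty$, the mean $\mu$ tends to zero and the leading block of $\Sigma_u^{tot}$ tends to

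$$\Psi=\frac{(1-\eta)^2}D\,\mathrm{diag}\big(4p_k(1-p_k)\big).$$

For $p_k$ close enough to $p$, the model belongs to $\mathcal M_D^{tot}(\lambda)$ outside an event of probability $O(Ke^{-cK})$.

Each newly visited cell supplies Fisher information $1/(p_k(1-p_k))$ about one parameter. At $p_1=\dots=p_D=p$, the divergence of the diagonal of $\Psi$ is $4(1-\eta)^2(1-2p)$. The argument leading to (B.1), with the same limits, bounds the limit inferior of $n$ times the minimax risk from below by

$$16(1-2p)^2p(1-p)=4\lambda(1-\lambda).$$

The averaging argument (2.1) completes the proof. □

## Appendix F. Proof of Theorem 4

Let $R$ be the worst-case risk, which we may assume finite. Restrict to models that are constant on the cells of the $K\times K$ grid. After merging points in the same cell and symmetrizing, which does not increase the error,

$$\widehat\Sigma=\sum_{c,c'}W_{cc'}f_cf_{c'}^T,$$

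with $W$ symmetric. The target has the same form, with coefficients

$$w_{cc'}=K^{-3}\mathbf 1\{c,c'\text{ in the same row}\}-K^{-4}.$$

Unbiasedness and polarization give $\mathbb EW=w$.

Let $n_i$ be the number of cells visited in row $i$. Let $W_i$ and $s_i^2$ be the sum and the sum of squares of the $W_{cc'}$ with both cells in that row. Then $|W_i|\le n_is_i$ and $\mathbb EW_i=K^{-1}-K^{-2}$. Since $|W_i|\le(n_is_i|W_i|)^{1/2}$, Hölder's inequality gives

$$1-\frac1K\le n^{1/2}\Big(\mathbb E\sum_is_i^2\Big)^{1/4}\Big(\mathbb E\sum_iW_i^2\Big)^{1/4}.\tag{F.1}$$

Consider two random models, each multiplied by $1-\eta$.

i) The cell values are independent. Each is zero with probability $1/2$, and otherwise uniform on $\{\pm e_1,\dots,\pm e_D\}$. The terms of the error indexed by distinct unordered pairs of cells, diagonal pairs included, are uncorrelated. Computing their variances shows that the mean square error is at least

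$$\tfrac14(1-\eta)^4\,\mathbb E\|W-w\|^2\ge\tfrac14(1-\eta)^4\Big(\mathbb E\sum_is_i^2-K^{-3}\Big).$$

ii) Row $i$ is constant and equal to $\zeta_ie_1$. The $\zeta_i\in\{0,\pm1\}$ are independent and symmetric, with $\mathbb P(\zeta_i\ne0)=\lambda$. Keeping only the variances of the terms in $\zeta_i^2$ shows that the mean square error is at least

$$(1-\eta)^4\lambda(1-\lambda)\Big(\mathbb E\sum_iW_i^2-K^{-1}\Big).$$

Both models lie in $\mathcal M_D(\lambda)$ with probability tending to one. To discard the exceptional event, we use hypercontractivity [19, Chapter 10]. It states that a sum of functions of at most two independent finite-valued variables has $L^4$ norm at most a constant times its $L^2$ norm, with a constant depending only on the smallest atom probability.

Given $W$, this applies to each entry of the error, with a constant independent of $K$. By the Cauchy–Schwarz inequality, the exceptional event therefore carries a fraction $o(1)$ of the mean square error. Both lower bounds above are thus at most $(1+o(1))R$.

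Insert them in (F.1), and let $K\to\infty$ and then $\eta\to0$. This gives

$$1\le\frac{4n^2R^2}{\lambda(1-\lambda)},$$

which is the claim. □
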